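\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Code{\mathcal{C}}
\def\List{\mathcal{L}}
\def\Hs{\mathcal{H}}
\def\Fam{\mathcal{F}}
\def\CN{\mathcal{N}_{\C}}
\def\mass{\mathsf{M}}
\def\sP{\mathsf{P}}
\def\sQ{\mathsf{Q}}
\def\tG{\widetilde G}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\title{When one hidden layer is no better than none:\\ depth separation for generators at constant Wasserstein error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether depth enlarges the set of \emph{distributions} that small networks can generate from Gaussian noise.
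Depth separations for functions do not decide this, because a generator is free to choose its latent dimension and the way its latent codes are matched to data.
We give an explicit distribution on a unit sphere which a ReLU network with two hidden layers and size polynomial in $k$ generates up to 2-Wasserstein error $2/k$.
Every ReLU network with one hidden layer of width at most $\exp((\log k)^{6/5})$ has error at least $1-o(1)$, the error of the constant output zero.
The weights and the latent dimension are unrestricted.
The same holds for any width and any Lipschitz activations if the path norm is bounded instead.
The proof rests on (a) an entropy inequality that assigns few frequencies to any polynomial with few linearly independent derivatives, and (b) a recursion that shrinks this set of frequencies while retaining correlation with an error-correcting code.
\end{abstract}

\section{Introduction}
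For the approximation of functions, the advantage of two hidden layers over one is well established.
Some functions are computed by small networks of the first kind and cannot be approximated by small networks of the second kind, even to constant error \cite{ES16,D17}.
A generative network $G$ has a different task.
It receives a Gaussian vector $Z$, and only the law $P_G$ of its output is compared with the data distribution $P_X$.
Very different maps have the same law.
For example, the law of any scalar function, however hard that function is to approximate, is also the law of a monotone function of one latent coordinate.

A lower bound for generators must therefore exclude every map with approximately the right law, in every latent dimension.
This leads to the basic question about depth in generative modeling.
\emph{Is there a distribution that a polynomial-size network with two hidden layers generates, but that no polynomial-size network with one hidden layer approximates to constant Wasserstein error?}
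We measure the error on the scale of the support of $P_X$, so rescaling does not help.

We show that there is one. More precisely:
\begin{enumerate}
\item
For the uniform distribution on an explicit linear code, shallow generators of quasi-polynomial width do asymptotically no better than a constant (Theorem~\ref{thm:main}).
No assumption is made on their weights or their latent dimension.
\item
The lower bound applies to every polynomial map whose partial derivatives span a space of quasi-polynomial dimension (Theorem~\ref{thm:poly}).
Through this it also covers arbitrarily wide networks of bounded path norm.
\item
To handle unbounded weights, we prove that such a polynomial is close to a sum of few exponentials with slowly varying amplitudes (Lemmas~\ref{lem:entropy} and~\ref{lem:dec}).
None of the bounds depends on the number of variables.
\item
An auto-encoder with such a decoder, of bounded second moment, can reconstruct the data only if the law of its codes is almost singular to the prior.
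This holds for every encoder (Corollary~\ref{cor:ae}).
\end{enumerate}

\paragraph{Related work}
The closest work on generators is that of Lee et al.\ \cite{LGMRA17}.
They approximate, in the 2-Wasserstein distance, laws generated by compositions of Barron functions.
They also show that a composition of two Barron functions need not be Barron, and ask about longer compositions.
Their separation concerns the map and does not exclude another Barron function with the same law.
The same is true of the separations in \cite{ES16,D17,T16}.
Bailey and Telgarsky \cite{BT18} obtain trade-offs between size and depth for distributions by counting affine pieces; see also the constructions in \cite{PEB21,YLW22}.
That argument needs the latent dimension to be smaller than the dimension of the target.
Other results concern invertible architectures \cite{KMR21}, discriminators \cite{DE22}, or the Lipschitz constant of a generator of any depth \cite{SDDD22}.
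We know of no published superpolynomial separation for generators at constant error with unrestricted latent dimension, even for bounded weights.

The idea of using a code as a hard distribution is due to Lovett and Viola \cite{LV12}, who proved that bounded-depth Boolean circuits cannot sample good codes; see also \cite{BIL12}.
They combine the noise stability of the sampler with small-set expansion, and our Lemma~\ref{lem:slow} is a Gaussian form of their argument.
Noise stability alone cannot separate our two classes, since a shallow network may oscillate much faster than the deep network it imitates.
Most of our proof deals with these high frequencies.

\medskip
Section~\ref{sec:prelim} defines the models.
Section~\ref{sec:main} states the results and the steps of the argument.
Section~\ref{sec:impl} draws consequences, and Section~\ref{sec:concl} lists what remains open.
The target is constructed in Appendix~\ref{app:target}, and the remaining proofs are in Appendix~\ref{app:proofs}.

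\section{Notations and preliminaries}
\label{sec:prelim}
The prior $P_Z$ is the standard normal law on $\R^N$, and $P_G$ is the law of $G(Z)$ for $G\colon\R^N\to\R^D$ and $Z\sim P_Z$.
We write $|\cdot|$ for the Euclidean norm of a real or complex vector or tensor.
For a function $f$ of standard normal variables, $\|f\|^2=\E|f|^2$.
For Hermitian matrices, $\preceq$ is the positive semidefinite (PSD) order and $\circ$ is the entrywise product.
By Schur's theorem, entrywise multiplication by a PSD matrix preserves $\preceq$.
Logarithms are natural and $C$ denotes absolute constants.
The integer $k$ is always assumed to exceed a sufficiently large absolute constant.
We set
\[
s_k=\exp\bigl((\log k)^{6/5}\bigr),\qquad B=\lceil s_k^{20}\rceil,\qquad \Lambda=\log B .
\]
Thus $s_k$ grows faster than every power of $k$, and $\Lambda$ more slowly.

\subsection{Shallow generators and their encoders}
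A generator with one hidden layer is a map
\begin{equation}
\label{eq:net}
G(z)=a_0+\sum_{i=1}^m a_i\,\sigma_i(\langle u_i,z\rangle),\qquad a_i\in\R^D,\quad u_i\in\R^N,
\end{equation}
where biases are absorbed into the activations $\sigma_i\colon\R\to\R$.
We call $G$ {\bf $k$-shallow} if at least one of the following holds.
\begin{itemize}
\item[(A)] \emph{Bounded width.} We have $m\le s_k$, and each $\sigma_i$ is affine on either side of one breakpoint. This includes ReLU, leaky ReLU, threshold and linear units. The weights are arbitrary.
\item[(B)] \emph{Bounded path norm.} Each $\sigma_i$ is $1$-Lipschitz and $\sum_{i\ge1}|a_i||u_i|\le s_k$. The width is arbitrary.
\end{itemize}
In both cases $N$ is arbitrary.

For $p\ge1$, $W_p^p(P_X,P_G)$ is the infimum of $\E|X-X'|^p$ over couplings of $X\sim P_X$ and $X'\sim P_G$.
An {\bf encoder} is a conditional distribution $Q(Z|X)$, and $Q_Z$ is the law of its output when $X\sim P_X$.
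Bousquet et al.\ \cite[Theorem~1]{BGTSS17} showed that transport to a deterministic generator can be written in terms of encoders:
\begin{equation}
\label{eq:enc}
W_p^p(P_X,P_G)=\inf_{Q\colon Q_Z=P_Z}\ \E_{P_X}\E_{Q(Z|X)}|X-G(Z)|^p .
\end{equation}
A separation for functions bounds the right-hand side for one prescribed pairing of $X$ and $Z$.
We have to bound it for all pairings.

\section{Separating two hidden layers from one}
\label{sec:main}
We first state the separation (Section~\ref{sec:sep}) and reduce it to a statement about polynomials (Section~\ref{sec:poly}).
We then assign frequencies to these polynomials (Section~\ref{sec:freq}) and remove the frequencies in rounds (Section~\ref{sec:shrink}).

\subsection{The target and the separation}
\label{sec:sep}
By a {\bf code} we mean a set $\Code\subset\R^D$ of $2^k$ unit vectors with
\begin{equation}
\label{eq:code}
|\langle c,c'\rangle|\le \frac1{2k^2}\qquad\text{for all distinct }c,c'\in\Code .
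\end{equation}
Appendix~\ref{app:target} recalls an explicit code $\Code_k$ with $D\le16k^6$ in which every coordinate is a rescaled parity of $k$ message bits.
Two hidden layers sample it easily: the first turns the noise into bits and the second computes the parities.

\paragraph{Formal statement}
The constant generator $G=0$ is at distance exactly $1$ from every law on the unit sphere.
A hidden layer brings almost no improvement on this.

\begin{theorem}
\label{thm:main}
Let $P_X$ be the uniform distribution on $\Code_k$.
\begin{itemize}
\item[(i)] There is a ReLU network $G^*$ with two hidden layers, $N=k$, at most $17k^7$ hidden units, and weights and biases bounded by $k^3$, such that $W_2(P_X,P_{G^*})\le2/k$.
\item[(ii)] Every $k$-shallow generator $G$ satisfies
\[
W_2^2(P_X,P_G)\ge1-k^{-1/10}\qquad\text{and}\qquad W_1(P_X,P_G)\ge1-k^{-1/10}\max(1,\|G\|).
\]
\end{itemize}
Part (ii) holds for the uniform distribution on any code.
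\end{theorem}

\subsection{From networks to polynomials of low rank}
\label{sec:poly}
When the weights are unbounded, the units in \eqref{eq:net} may be huge and nearly cancel, so we cannot estimate them one at a time.
We use a linear-algebraic quantity instead, the partial derivative measure of Nisan and Wigderson \cite{NW96}.
For a polynomial map $G$, let $\rk(G)$ be the dimension of the span of its coordinates and of their partial derivatives of all orders.
Note that $\deg G<\rk(G)$.

\begin{lemma}
\label{lem:net}
If $G$ is $k$-shallow and $\|G\|\le1$, there is a polynomial map $G'$ with $\rk(G')\le s_k^{19}$, $\|G'\|\le2$ and $\E|G(Z)-G'(Z)|\le1/k$.
\end{lemma}

\begin{theorem}
\label{thm:poly}
Let $P_X$ be uniform on a code, and let $G\colon\R^N\to\R^D$ be a polynomial map with $\rk(G)\le s_k^{19}$.
For every encoder with $Q_Z=P_Z$,
\[
\E_{P_X}\E_{Q(Z|X)}|\langle X,G(Z)\rangle|\le k^{-1/9}\|G\| .
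\]
\end{theorem}

Theorem~\ref{thm:main}(ii) follows quickly from these two statements and \eqref{eq:enc}.
The rest of this section lays out the proof of Theorem~\ref{thm:poly}.

\subsection{Assigning frequencies}
\label{sec:freq}
An exponential $f(z)=a\exp(\sum_iw_iz_i)$ with frequency $w\in\C^N$ satisfies $\nabla f=f\otimes w$.
We look for few pieces of $G$ that satisfy such an equation approximately.

Let $\CN(t)$ be the law on $\C^N$ with independent circular Gaussian coordinates and $\E|\zeta_i|^2=t$.
The Segal--Bargmann transform \cite{B61} of a polynomial $f$ is $\widetilde f(\zeta)=\E f(\zeta+Z)$.
It sends Hermite polynomials to the corresponding monomials.
Hence it extends to an isometry from $L^2(P_Z)$ into $L^2(\CN(1))$.
It also commutes with derivatives.
For independent $\zeta\sim\CN(t)$ and $\zeta'\sim\CN(1-t)$, put
\[
\mathcal V(t)=\E_\zeta\ \min_{\alpha\in\C^N}\ \E_{\zeta'}\bigl|\nabla\tG(\zeta+\zeta')-\tG(\zeta+\zeta')\otimes\alpha\bigr|^2 .
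\]
This measures how far $\tG$ is from a single exponential once a fraction $t$ of its input is known.

\begin{lemma}
\label{lem:entropy}
Every nonzero polynomial map satisfies $\int_0^1\mathcal V(t)\,dt\le\|G\|^2\log\rk(G)$.
\end{lemma}

Bounding an integrated conditional variance by an entropy is familiar from stochastic localization \cite{E20}.
Here the entropy is that of the squared singular values of the kernel $\tG(x+\zeta+x')$.

To state the resulting decomposition, let $Y,V,V'$ be independent standard normal vectors in $\R^N$.
We work with functions of $(y,v)$, and $\nabla$ acts on $v$ only.
Let $S\subset\C^N$ be finite and let $F_w(y,v)\in\C^D$ be given for $w\in S$.
A {\bf multiplier} is a map $\chi$ from $S$ to a finite-dimensional Hilbert space $\Hs$.
We write
\[
F_\chi=\sum_{w\in S}F_w\otimes\chi(w),\qquad
R_\chi=\sum_{w\in S}(\nabla F_w-F_w\otimes w)\otimes\chi(w).
\]
The letter $\Pi$ denotes an orthogonal projection of $\R^N$, extended linearly to $\C^N$.
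For $\lambda\ge k^{1/4}$, the {\bf shell} $(\Pi,\lambda)$ is the set $\{w:\lambda/2<|\Pi w|\le\lambda\}$.
Its noise operator is
\begin{equation}
\label{eq:T}
Tf(y,v)=\E f\bigl(y,\ (I-\Pi)v+\Pi(v\cos\theta+V'\sin\theta)\bigr),\qquad\theta=\Lambda/\lambda .
\end{equation}

\begin{lemma}
\label{lem:dec}
Let $\|G\|=1$ and $\rk(G)\le s_k^{19}$.
There exist $t\in[1/4,1/2]$, a set $S\subset\C^N$ of at most $B$ points of norm at most $B$, weights $\pi_w\ge0$ with $\sum_w\pi_w\le10$, and functions $F_w$, polynomial in $v$ with coefficients square-integrable in $y$, with the following properties.
Write $\mass(\chi)=\sum_w\pi_w|\chi(w)|^2$.
\begin{itemize}
\item[(a)] $\E\bigl|G(\sqrt t\,Y+\sqrt{1-t}\,V)-\sum_wF_w(Y,V)\bigr|^2\le17\Lambda k^{-1/4}$.
\item[(b)] Every multiplier satisfies $\|F_\chi\|^2\le\mass(\chi)$ and $\|R_\chi\|^2\le k^{1/4}\mass(\chi)$.
\item[(c)] If $\chi$ is supported on a shell with noise operator $T$, then $\|TF_\chi\|^2\le Ck^{-1/4}\mass(\chi)$.
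\end{itemize}
\end{lemma}

\subsection{Shrinking the set of frequencies}
\label{sec:shrink}
Fix a code $\Code$ and the objects of Lemma~\ref{lem:dec}.
For $x\in\C^D\otimes\Hs$ and $c\in\Code$, let $x_c\in\Hs$ be the contraction of $x$ with $c$.
A generator can always memorize some codewords, so we allow a list $\List(y)\subsetneq\Code$ of exceptions, measurable in $y$.
Correlation with the other codewords is measured by
\[
[x]_y=\max_{c\notin\List(y)}|x_c|\le|x|,\qquad \Phi(\chi)=\E\,[F_\chi(Y,V)]_Y^2 .
\]
Our goal is to make $\Phi(1)$ small with short lists, where $1$ is the constant scalar multiplier.
Frequencies near a subspace of small dimension can be treated directly.

\begin{lemma}
\label{lem:slow}
Let $\chi$ be supported on $\{w:|\Pi w|\le k^{1/4}\}$, where $\dim\ker\Pi\le k^{3/4}$.
There are lists $\List_\chi(y)$ of size at most $2^{k/8}$ such that $\Phi(\chi)\le k^{-1/4}\mass(\chi)$ whenever $\List(y)\supseteq\List_\chi(y)$ for all $y$.
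\end{lemma}

On a shell, correlation with the code passes from a function to its gradient.

\begin{lemma}
\label{lem:grad}
Let $\chi$ be supported on the shell $(\Pi,\lambda)$ and put $\chi'(w)=\lambda^{-1}\Pi w\otimes\chi(w)$.
Then $\mass(\chi')\le\mass(\chi)$ and, for any lists,
\[
\Phi(\chi)\le\Lambda^4\bigl(\Phi(\chi')+k^{-1/4}\mass(\chi)\bigr).
\]
\end{lemma}

The quantity $\Phi(\chi)$ depends only on the Gram matrix of the vectors $\chi(w)$, and it is monotone in the PSD order.
Applying Lemma~\ref{lem:grad} $j$ times multiplies this matrix entrywise by the $j$-th power of the Gram matrix of the vectors $\Pi w/\lambda$.
If these vectors point in many directions, that power is nearly sparse.
We can arrange this by discarding a few directions, in the spirit of Forster's transform \cite{F02}.

\begin{lemma}
\label{lem:spread}
For every $A\subseteq S$ with $|A|\le n$ there is a projection $\Pi$ with $\dim\ker\Pi\le k^{3/4}$ such that, for every $\lambda\ge k^{1/4}$, the Gram matrix of the vectors $\Pi w/\lambda$, with $w\in A$ in the shell $(\Pi,\lambda)$, has operator norm at most $nk^{-1/2}$.
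\end{lemma}

\begin{lemma}
\label{lem:blocks}
Let $\Gamma$ be a PSD matrix of order at most $B$, with diagonal entries in $[1/4,1]$ and operator norm at most $nk^{-1/2}$.
Let $r=\lceil8\Lambda/\log k\rceil$ and let $\ell\ge1$ be an integer.
Then $\Gamma^{\circ r\ell}\preceq\sum_b\Gamma_b$ for at most $(\ell+1)B$ PSD matrices $\Gamma_b$, each supported on a principal block of order at most $nk^{-1/4}$.
The diagonal entries of $\sum_b\Gamma_b$ are at most $2^\ell(\ell B^{1/\ell}+1)$.
\end{lemma}

Lemma~\ref{lem:blocks} is an analogue, for the PSD order, of the principle of Arora, Barak and Steurer \cite{ABS15} that a graph with many large eigenvalues has small non-expanding sets.
Together, the four lemmas replace a multiplier by multipliers whose supports are smaller by a factor $k^{1/4}$.
After $O((\log k)^{1/5})$ rounds no frequency is left, and the accumulated loss is only $k^{o(1)}$.

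\section{Implications: auto-encoders, Barron generators, and discrete noise}
\label{sec:impl}
Throughout this section $P_X$ is uniform on $\Code_k$.

\paragraph{Relation to auto-encoders}
In training, the constraint $Q_Z=P_Z$ in \eqref{eq:enc} is usually enforced only approximately.
The obstruction survives any relaxation short of near-singularity.

\begin{corollary}
\label{cor:ae}
For every $k$-shallow decoder $G$ and every encoder $Q$,
\[
\P\bigl(|X-G(Z)|\le1/2\bigr)\le D_{\mathrm{TV}}(Q_Z,P_Z)+k^{-1/10}\max(1,\|G\|),
\]
where $X\sim P_X$, $Z\sim Q(Z|X)$, and $\|G\|$ is computed under the prior.
\end{corollary}

Additive Gaussian output noise amounts to $D$ further linear units acting on new latent coordinates.
So Theorem~\ref{thm:main}(ii) also covers ReLU decoders of width at most $s_k-D$ with such noise, for any fixed covariance.

\paragraph{Relation to Barron generators}
Under (B), the proof of Lemma~\ref{lem:net} only samples units, so the sum in \eqref{eq:net} may be replaced by an integral.
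This includes maps whose Fourier transform has a polynomially bounded first moment \cite{B93}.
The network $G^*$ is a composition of two maps of polynomial path norm.
Hence composing two such maps produces new distributions, and not merely new functions as in \cite{LGMRA17}.

\paragraph{The role of the prior}
Some assumption on the prior is necessary.
If the latent vector consists of $k$ fair bits, the second hidden layer of $G^*$ generates $P_X$ exactly.
Theorem~\ref{thm:main} therefore also separates Boolean from Gaussian noise for generators with one hidden layer.

\section{Conclusion}
\label{sec:concl}
With Gaussian noise, a second hidden layer gives a superpolynomial advantage in generating distributions, for every fixed $W_2$ error below the trivial one.
Our lower bound is only quasi-polynomial.
A step function of one latent coordinate generates $P_X$ with $2^k$ threshold units, and we do not know whether exponential width is necessary.
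Our $W_1$ bound needs a bound on the second moment of the generator.
Other continuous priors and separations between larger depths are not treated here.

\newpage
\appendix
\section{Further details on the target}
\label{app:target}

\paragraph{The code}
We use the powering construction of \cite{AGHP92}.
Let $q\in[2k^3,4k^3)$ be a power of two, let $D=q^2$, and let $\Tr\colon\mathbb F_q\to\mathbb F_2$ be the trace.
For $b\in\{0,1\}^k$ put $p_b(x)=\sum_{i=1}^kb_ix^{i-1}$ and
\[
c(b)_{x,y}=q^{-1}(-1)^{\Tr(y\,p_b(x))},\qquad x,y\in\mathbb F_q .
\]
Summing over $y$ shows that $\langle c(b),c(b')\rangle$ is the fraction of $x$ with $p_b(x)=p_{b'}(x)$.
For $b\ne b'$ this is at most $k/q$, so $\Code_k=\{c(b)\}$ satisfies \eqref{eq:code}.
Every coordinate of $c(b)$ has the form $q^{-1}(-1)^{\sum_{i\in I}b_i}$ for a fixed set $I$.

\paragraph{The deep generator}
We prove Theorem~\ref{thm:main}(i).
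The first hidden layer computes $\beta_i=(k^3z_i)_+-(k^3z_i-1)_+\in[0,1]$.
The function
\[
\psi(s)=1-2s_++4\sum_{j=1}^{k-1}(-1)^{j-1}(s-j)_+
\]
is bounded by $1$ on $[0,k]$ and equals $(-1)^s$ at the integers there.
The second hidden layer computes $q^{-1}\psi(\sum_{i\in I}\beta_i)$ for each coordinate.
This uses $2k+kD\le17k^7$ units, and $|G^*|\le1$ everywhere.
With $b_i=\mathbf 1\{Z_i>0\}$ we have $G^*(Z)=c(b)$ unless some $Z_i$ lies in $(0,k^{-3})$.
That event has probability at most $k^{-2}$, so $W_2^2(P_X,P_{G^*})\le4k^{-2}$. \qed

\paragraph{Two properties of codes}
By \eqref{eq:code}, the Gram matrix of a set $A$ of at most $2k^2$ codewords has operator norm at most $2$.
Hence
\begin{equation}
\label{eq:johnson}
\sum_{c\in A}|x_c|^2\le2|x|^2\qquad\text{for all }x\in\C^D\otimes\Hs\text{ and }|A|\le2k^2 .
\end{equation}

\begin{lemma}
\label{lem:gauss}
For every centered Gaussian vector $\xi$ in $\C^D\otimes\Hs$ and every nonempty $\Code'\subseteq\Code$,
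\[
\E\max_{c\in\Code'}|\xi_c|^2\le C\log k\ \max_{c\in\Code'}\E|\xi_c|^2+\frac Ck\,\E|\xi|^2 .
\]
\end{lemma}
\begin{proof}
A centered Gaussian vector $g$ with $\E|g|^2\le\sigma^2$ satisfies $\E e^{|g|^2/4\sigma^2}\le\sqrt2$.
So the largest squared norm among $n$ such vectors has mean at most $4\sigma^2\log(2n)$.
Taking expectations in \eqref{eq:johnson} shows that fewer than $2k^2$ codewords have $\E|\xi_c|^2>k^{-2}\E|\xi|^2$.
Apply the maximal inequality once to those members of $\Code'$, and once to the at most $2^k$ others.
\end{proof}

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}(ii) and Corollary \ref{cor:ae}}
Let $\tau=\max(1,\|G\|)$.
The map $G/\tau$ is again $k$-shallow.
By Lemma~\ref{lem:net} and Theorem~\ref{thm:poly}, every encoder with $Q_Z=P_Z$ satisfies
\begin{equation}
\label{eq:corr}
\E|\langle X,G(Z)\rangle|\le\tau\,(2k^{-1/9}+k^{-1})\le\tfrac12k^{-1/10}\tau .
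\end{equation}
Since $|X|=1$, we get
\begin{align*}
\E|X-G(Z)|^2&\ge1+\|G\|^2-k^{-1/10}\tau\ge1-k^{-1/10},\\
\E|X-G(Z)|&\ge\E\langle X,X-G(Z)\rangle\ge1-k^{-1/10}\tau .
\end{align*}
The theorem now follows from \eqref{eq:enc}.

For the corollary, a maximal coupling gives $Z^*\sim P_Z$ with $\P(Z^*\ne Z)=D_{\mathrm{TV}}(Q_Z,P_Z)$.
The event $|X-G(Z^*)|\le1/2$ implies $\langle X,G(Z^*)\rangle\ge1/2$.
Apply \eqref{eq:corr} to $(X,Z^*)$ and use Markov's inequality. \qed

\subsection{Proof of Theorem \ref{thm:poly}}
Normalize $\|G\|=1$ and apply Lemma~\ref{lem:dec}.
Take $r$ as in Lemma~\ref{lem:blocks} and set
\[
\ell=\lceil\sqrt{\log k}\,\rceil,\qquad j=r\ell,\qquad i_*=\lfloor4\Lambda/\log k\rfloor+1,\qquad
\kappa=\max\bigl\{2j\Lambda^{4j+1},\ 2^\ell(\ell B^{1/\ell}+1)\bigr\}.
\]
Then $i_*=O((\log k)^{1/5})$ and $\log\kappa=O((\log k)^{7/10}\log\log k)$.
In particular $\kappa^{2i_*}=k^{o(1)}$.

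\paragraph{The families}
We construct finite families $\Fam_i$ of multipliers whose supports have size at most $n_i=Bk^{-i/4}$, starting from $\Fam_0=\{1\}$.
Given $\chi\in\Fam_i$, apply Lemma~\ref{lem:spread} to its support with $n=n_i$.
Let $\chi_0$ be the restriction of $\chi$ to $\{|\Pi w|\le k^{1/4}\}$.
Let $\chi_\lambda$ be its restriction to the shell $(\Pi,\lambda)$, for $\lambda=2k^{1/4},4k^{1/4},\dots$
These pieces sum to $\chi$, and their masses $\mass$ sum to $\mass(\chi)$.
Since $|w|\le B$, at most $2\Lambda$ of them are nonzero.

For each nonzero $\chi_\lambda$, apply Lemma~\ref{lem:blocks} to the Gram matrix $\Gamma$ of the vectors $x(w)=\Pi w/\lambda$ on its support.
Write each $\Gamma_b$ as the Gram matrix of vectors $\omega_b(w)$, and put $\omega_b\otimes\chi_\lambda$ in $\Fam_{i+1}$.
These multipliers have supports of size at most $n_{i+1}$.
With $\mass_i=\sum_{\chi\in\Fam_i}\mass(\chi)$, we have
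\[
|\Fam_{i+1}|\le B^2|\Fam_i|,\qquad \mass_{i+1}\le\kappa\,\mass_i,\qquad \mass_0\le10 .
\]
Since $n_{i_*}<1$, the family $\Fam_{i_*}$ contains no nonzero multiplier.

The construction did not involve any list.
Now let $\List(y)$ be the union of the lists of Lemma~\ref{lem:slow} over all pieces $\chi_0$ that occurred.
Then $|\List(y)|\le i_*B^{2i_*}2^{k/8}\le2^{k/6}$.

\paragraph{The recursion}
Applying Lemma~\ref{lem:grad} $j$ times gives
\[
\Phi(\chi_\lambda)\le\Lambda^{4j}\bigl(\Phi(x^{\otimes j}\otimes\chi_\lambda)+jk^{-1/4}\mass(\chi_\lambda)\bigr).
\]
By Lemma~\ref{lem:blocks} and Schur's theorem, the Gram matrix of $x^{\otimes j}\otimes\chi_\lambda$ is dominated by the sum of the Gram matrices of the $\omega_b\otimes\chi_\lambda$.
So at every point and for every $c$,
\[
|(F_{x^{\otimes j}\otimes\chi_\lambda})_c|^2\le\sum_b|(F_{\omega_b\otimes\chi_\lambda})_c|^2 .
\]
Hence $\Phi(x^{\otimes j}\otimes\chi_\lambda)\le\sum_b\Phi(\omega_b\otimes\chi_\lambda)$.
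By the Cauchy--Schwarz inequality, $\Phi(\chi)\le2\Lambda\bigl(\Phi(\chi_0)+\sum_\lambda\Phi(\chi_\lambda)\bigr)$, and Lemma~\ref{lem:slow} bounds $\Phi(\chi_0)$.
Thus $\Phi_i=\sum_{\chi\in\Fam_i}\Phi(\chi)$ satisfies
\[
\Phi_i\le\kappa\bigl(\Phi_{i+1}+k^{-1/4}\mass_i\bigr),\qquad\Phi_{i_*}=0 .
\]
It follows that
\begin{equation}
\label{eq:Phi}
\Phi(1)\le10\,i_*\kappa^{2i_*}k^{-1/4}=k^{-1/4+o(1)} .
\end{equation}

\paragraph{The data avoid the list}
Let $X\sim P_X$ and $Z\sim Q(Z|X)$ with $Q_Z=P_Z$.
Let $Z'$ be an independent standard normal vector, and put
\[
Y=\sqrt t\,Z+\sqrt{1-t}\,Z',\qquad V=\sqrt{1-t}\,Z-\sqrt t\,Z' .
\]
Then $Y$ and $V$ are independent standard normal vectors and $Z=\sqrt t\,Y+\sqrt{1-t}\,V$.

The function $q_c(Z)=\P(X=c\mid Z)$ takes values in $[0,1]$ and has mean $2^{-k}$.
Moreover $\P(X=c\mid Y)=\E[q_c(Z)\mid Y]$.
Nelson's hypercontractive inequality \cite{N73} states that $\|\E[f(Z)\mid Y]\|_{L^2}\le\|f(Z)\|_{L^{1+t}}$.
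Since $t\le1/2$, it gives
\[
\E\,\P(X=c\mid Y)^2\le\|q_c\|_{L^{3/2}}^2\le2^{-4k/3}.
\]
By the Cauchy--Schwarz inequality,
\[
\P\bigl(X\in\List(Y)\bigr)\le2^{k/12}\Bigl(\sum_{c\in\Code}\E\,\P(X=c\mid Y)^2\Bigr)^{1/2}\le2^{-k/12}.
\]
Combining this with Lemma~\ref{lem:dec}(a) and \eqref{eq:Phi},
\[
\E|\langle X,G(Z)\rangle|\le\P\bigl(X\in\List(Y)\bigr)^{1/2}+(17\Lambda k^{-1/4})^{1/2}+\Phi(1)^{1/2}\le k^{-1/8+o(1)}\le k^{-1/9}.\qquad\qed
\]

\subsection{Proof of Lemma \ref{lem:net}}
We may assume $|u_i|=1$.
The degree-$j$ Hermite component of $\sigma_i(\langle u_i,z\rangle)$ is a polynomial in $\langle u_i,z\rangle$.
So if we keep the components of degree at most $n$ of a network of width $m$, possibly rescaled, we obtain a polynomial map of rank at most $mn+1$.

\paragraph{Case (A)}
Let $Z'$ be an independent copy of $Z$ and put $g(\varphi)=G(Z\cos\varphi+Z'\sin\varphi)$.
Almost surely, at most $2m$ breakpoints divide the circle into arcs on which each coordinate of $g$ is a combination of $1$, $\cos\varphi$ and $\sin\varphi$.
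On such an arc $I$,
\begin{equation}
\label{eq:markov}
\int_I|g'|^2\le C|I|^{-2}\int_I|g|^2 .
\end{equation}
To see this, rescale $I$ to $[0,1]$.
The coordinates are then combinations of $1$, $\sin(ax)/a$ and $(1-\cos ax)/a^2$, with $a=|I|$.
These functions extend continuously in $C^1[0,1]$ to $a\in[0,2\pi]$ and stay linearly independent, so compactness gives a uniform constant.

Let $\eta=s_k^{-4}$, and give the circle its uniform probability measure.
The points within $\eta$ of a breakpoint have measure at most $m\eta$.
They contribute at most $2\sqrt{m\eta}\,\|g\|_{L^2}$ to the mean of $|g(\varphi+\eta^2)-g(\varphi)|$.
For every other $\varphi$, the interval $[\varphi,\varphi+\eta^2]$ lies in an arc of length at least $\eta$.
By \eqref{eq:markov}, these points contribute at most $C\eta\|g\|_{L^2}$.
Rotation invariance of $(Z,Z')$ now gives
\[
\E\bigl|G(Z\cos\eta^2+Z'\sin\eta^2)-G(Z)\bigr|\le C\sqrt{s_k\eta}\,\|G\|\le\frac1{2k}.
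\]
Averaging over $Z'$ multiplies the degree-$j$ Hermite component of $G$ by $(\cos\eta^2)^j\le e^{-j\eta^4/2}$.
Let $G'$ be this average, truncated at degree $n=\lceil s_k^{17}\rceil$.
The truncation error in $L^2$ is at most $e^{-s_k/2}\le1/(2k)$.
Also $\|G'\|\le1$ and $\rk(G')\le mn+1\le s_k^{19}$.

\paragraph{Case (B)}
After rescaling the activations and changing $a_0$, we have $\sigma_i(0)=0$ and $\sum_{i\ge1}|a_i|\le s_k$, with each $\sigma_i$ still $1$-Lipschitz.
Each unit then has $L^2$ norm at most $1$.
We use Maurey's sampling argument \cite{B93}.
Draw $n=\lceil(2ks_k)^2\rceil$ units independently, with probabilities proportional to $|a_i|$, and form the unbiased estimate of $G$.
Its mean squared error is at most $s_k^2/n$.
So some network $G_1$ of width $n$ and path norm at most $s_k$ has $\|G-G_1\|\le1/(2k)$.
Since $\|\nabla G_1\|\le s_k$, truncating $G_1$ at Hermite degree $n$ costs at most $s_k/\sqrt n\le1/(2k)$.
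The result has norm at most $2$ and rank at most $n^2+1\le s_k^{19}$. \qed

\subsection{Proof of Lemma \ref{lem:entropy}}
\paragraph{A matrix form of $\mathcal V$}
Let $E$ be the complex span of the derivatives that define $d=\rk(G)$, and let $\phi$ be a column vector whose entries form a basis of $E$.
Then $\partial_i\phi=M_i\phi$ for commuting nilpotent $d\times d$ matrices $M_i$.
Put $A_\zeta=\exp(\sum_i\zeta_iM_i)$, so that $\phi(\zeta)=A_\zeta\phi(0)$.
The coordinates of $\tG$ are combinations of derivatives of those of $G$, so they lie in $E$.
Hence $\tG(\zeta)=JA_\zeta\phi(0)$ for some matrix $J$.

For $\epsilon\ge0$ and $x\sim\CN(s)$, define
\[
\sP=\E_x\,A_x^*(J^*J+\epsilon I)A_x,\qquad
\sQ=\E_x\,A_{\zeta+x}\bigl(\phi(0)\phi(0)^*+\epsilon I\bigr)A_{\zeta+x}^* .
\]
Here $\sP$ depends on $s$, and $\sQ$ depends on $s$ and $\zeta$.
Averaging over $\CN(s)$ is the semigroup with generator $\sum_i\partial_i\bar\partial_i$.
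Therefore
\[
\partial_s\sP=\sum_iM_i^*\sP M_i,\quad
\partial_s\sQ=\sum_iM_i\sQ M_i^*,\quad
\partial_i\sQ=M_i\sQ,\quad
\partial_i\bar\partial_i\sQ=M_i\sQ M_i^* .
\]
From now on $s=(1-t)/2$ and $\zeta\sim\CN(t)$.
Put
\[
\mathcal V_\epsilon(t)=\E_\zeta\sum_i\left(\tr(\sP M_i\sQ M_i^*)-\frac{|\tr(\sP M_i\sQ)|^2}{\tr(\sP\sQ)}\right).
\]
Each summand is nonnegative by the Cauchy--Schwarz inequality.
For $\epsilon=0$, the three traces are the averages over $\zeta'\sim\CN(2s)$ of $|\partial_i\tG|^2$, $\tG^*\partial_i\tG$ and $|\tG|^2$ at $\zeta+\zeta'$.
The last of these is positive for $t<1$.
Minimizing over $\alpha$ in the definition of $\mathcal V$ thus shows $\mathcal V_0=\mathcal V$.

\paragraph{The entropy}
Let $\epsilon>0$ and $h(x)=x\log x$.
The matrices $\sP$ and $\sQ$ are positive definite, so $\sP\sQ$ is diagonalizable with positive eigenvalues.
Define
\[
\Psi=h\bigl(\tr(\sP\sQ)\bigr)-\tr h(\sP\sQ),\qquad \mathcal S(t)=\E_\zeta\Psi .
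\]
The quantity $\Psi$ is $\tr(\sP\sQ)$ times the Shannon entropy of the normalized eigenvalues.
Hence
\begin{equation}
\label{eq:range}
0\le\Psi\le\tr(\sP\sQ)\log d .
\end{equation}
Both $A_\zeta$ and $A_\zeta^{-1}=A_{-\zeta}$ are polynomial in $\zeta$.
So $\Psi$ is smooth, and its derivatives grow at most polynomially in $\zeta$, uniformly in $s\in[0,1/2]$.
We may therefore differentiate under the expectation:
\[
\mathcal S'(t)=\E_\zeta\,\mathcal D\Psi,\qquad\text{where }\mathcal D=\sum_i\partial_i\bar\partial_i-\tfrac12\partial_s .
\]
The formulas above give $\mathcal D\tr(\sP\sQ)=0$.
By the chain rule,
\begin{equation}
\label{eq:D1}
\mathcal D\,h\bigl(\tr(\sP\sQ)\bigr)=\sum_i\frac{|\tr(\sP M_i\sQ)|^2}{\tr(\sP\sQ)} .
\end{equation}

For the other term, fix a point $(s,\zeta)$.
For a constant invertible matrix $U$, all traces are unchanged under the substitution $\sP\mapsto(U^*)^{-1}\sP U^{-1}$, $\sQ\mapsto U\sQ U^*$, $M_i\mapsto UM_iU^{-1}$.
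So we may assume that at this point $\sP=I$ and $\sQ=\mathrm{diag}(\rho_1,\dots,\rho_d)$.
Let $l_{ab}=(\log\rho_a-\log\rho_b)/(\rho_a-\rho_b)$, with $l_{ab}=1/\rho_a$ when $\rho_a=\rho_b$.
The first derivative of $\tr h$ at $\sQ$ is $H\mapsto\sum_ah'(\rho_a)H_{aa}$.
Its second derivative is $(H,H')\mapsto\sum_{a,b}l_{ab}H_{ba}H'_{ab}$, by the Daleckii--Krein formula \cite[Section~V.3]{Bh97}.
For the variation of $\sP$ we use $\tr h(\sP\sQ)=\tr h(\sQ^{1/2}\sP\sQ^{1/2})$.
This gives
\begin{align*}
\sum_i\partial_i\bar\partial_i\tr h(\sP\sQ)&=\sum_{i,a,b}|(M_i)_{ba}|^2\rho_a\bigl(h'(\rho_b)+\rho_al_{ab}\bigr),\\
\partial_s\tr h(\sP\sQ)&=\sum_{i,a,b}|(M_i)_{ba}|^2\rho_a\bigl(h'(\rho_b)+h'(\rho_a)\bigr).
\end{align*}
Since $h'(\rho_a)-h'(\rho_b)=(\rho_a-\rho_b)l_{ab}$, we obtain
\begin{equation}
\label{eq:D2}
\mathcal D\tr h(\sP\sQ)=\sum_{i,a,b}|(M_i)_{ba}|^2\rho_a\,\frac{\rho_a+\rho_b}2\,l_{ab}\ \ge\ \sum_i\tr(\sP M_i\sQ M_i^*).
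\end{equation}
The inequality holds because the arithmetic mean dominates the logarithmic mean $1/l_{ab}$.

By \eqref{eq:D1} and \eqref{eq:D2}, $-\mathcal S'(t)\ge\mathcal V_\epsilon(t)$.
By \eqref{eq:range}, the integral $\int_0^1\mathcal V_\epsilon$ is then at most $\log d$ times the value of $\tr(\sP\sQ)$ at $s=1/2$, $\zeta=0$.
As $\epsilon\to0$, this value tends to $\|G\|^2$.
Fatou's lemma completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:dec}}
Let $d=\rk(G)\le B/k$.
By Lemma~\ref{lem:entropy}, some $t\in[1/4,1/2]$ has $\mathcal V(t)\le4\Lambda$.
Let $\alpha(\zeta)$ be the minimizer in the definition of $\mathcal V(t)$.
It is continuous in $\zeta$, and the Cauchy--Schwarz inequality gives $|\alpha(\zeta)|^2\,\E_{\zeta'}|\tG|^2\le\E_{\zeta'}|\nabla\tG|^2$.

\paragraph{The frequencies}
Take independent $\zeta_1,\zeta_2\sim\CN(t)$ and $\zeta_3\sim\CN(1-2t)$.
Let $\P^*$ be the probability measure with density $|\tG(\zeta_1+\zeta_2+\zeta_3)|^2$ with respect to their law, and put $\alpha_i=\alpha(\zeta_i)$.
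Pointwise,
\[
|\alpha_1-\alpha_2|\,|\tG|\le|\nabla\tG-\tG\otimes\alpha_1|+|\nabla\tG-\tG\otimes\alpha_2| .
\]
Hence $\E^*|\alpha_1-\alpha_2|^2\le4\mathcal V(t)\le16\Lambda$.
Also $\E^*|\alpha_1|^2\le\|\nabla G\|^2\le\deg G\le d$.

The space $E$ of the previous proof is invariant under translations.
Choose a basis $\phi_1,\dots,\phi_d$ of $E$ that is orthonormal in $L^2(\CN(t))$, and put $\zeta'=\zeta_2+\zeta_3$.
Then $\tG(\zeta_1+\zeta')=\sum_a\phi_a(\zeta_1)\psi_a(\zeta')$ with $\sum_a\E|\psi_a|^2=1$, and
\[
|\tG(\zeta_1+\zeta')|^2\le\sum_a|\phi_a(\zeta_1)|^2\ \sum_a|\psi_a(\zeta')|^2 .
\]
So the law of $(\alpha_1,\alpha_2)$ under $\P^*$ is at most $d\cdot\nu_1\otimes\nu_2$ for two probability measures $\nu_1,\nu_2$.

Call $\alpha\in\C^N$ \emph{popular} if $|\alpha|\le B$ and the closed ball of radius $k^{1/8}$ around $\alpha$ has $\nu_2$-measure at least $1/B$.
The three preceding bounds give
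\begin{equation}
\label{eq:unpop}
\P^*(\alpha_1\text{ is not popular})\le16\Lambda k^{-1/4}+\frac d{B^2}+\frac dB\le17\Lambda k^{-1/4}.
\end{equation}
Let $S_0$ be a maximal set of popular points with mutual distances greater than $2k^{1/8}$.
Their balls are disjoint, so $|S_0|\le B$.
Every popular point is within $2k^{1/8}$ of $S_0$.
Put $S=\sqrt{1-t}\,S_0$.
Partition the set of $\zeta$ for which $\alpha(\zeta)$ is within $2k^{1/8}$ of $S_0$ into Borel sets $\Omega_w$, $w\in S$, such that
\[
|\sqrt{1-t}\,\alpha(\zeta)-w|\le2k^{1/8}\qquad\text{on }\Omega_w .
\]

\paragraph{The pieces}
Let $\mathcal U\colon L^2(P_Z)\to L^2(\CN(t))$ be the isometry $\mathcal Uf(\zeta)=\widetilde f(\zeta/\sqrt t)$.
Apply it in the variable $y$ to $G(\sqrt t\,y+\sqrt{1-t}\,v)$, and call the resulting polynomial $g(\zeta,v)$.
Define
\[
g_w=\mathbf 1_{\Omega_w}(\zeta)\,g,\qquad e_w=\nabla g_w-g_w\otimes w,\qquad F_w=\mathcal U^*g_w,\qquad \pi_w=\|g_w\|^2+k^{-1/4}\|e_w\|^2 ,
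\]
where the norms are taken under $\zeta\sim\CN(t)$ and $v\sim P_Z$.

For fixed $\zeta$, the Segal--Bargmann transform of $g(\zeta,\cdot)$ is $\tG(\zeta+\sqrt{1-t}\,\cdot)$.
Therefore $\|g_w\|^2=\P^*(\zeta_1\in\Omega_w)$ and
\[
\sum_w\|e_w\|^2\le2\mathcal V(t)+2(2k^{1/8})^2\le9k^{1/4}.
\]
This gives $\sum_w\pi_w\le10$.

The operator $\mathcal U^*$ is a contraction with $\mathcal U^*\mathcal U=I$, so (a) follows from \eqref{eq:unpop}.
It does not act on $v$, so
\[
F_\chi=\mathcal U^*\sum_wg_w\otimes\chi(w),\quad
R_\chi=\mathcal U^*\sum_we_w\otimes\chi(w),\quad
TF_\chi=\mathcal U^*\sum_wTg_w\otimes\chi(w).
\]
In each sum the terms have disjoint supports in $\zeta$.
This proves (b), and it reduces (c) to showing $\|Tg_w\|^2\le Ck^{-1/4}\pi_w$ for $w$ in the shell $(\Pi,\lambda)$.

\paragraph{Noise on a shell}
Let a superscript $(j)$ denote the component of Hermite degree $j$ in $\Pi v$.
The operator $T$ multiplies this component by $\rho^j$, where $\rho=\cos(\Lambda/\lambda)\ge3/4$.
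We have
\[
(\Pi e_w)^{(j)}=\Pi\nabla g_w^{(j+1)}-g_w^{(j)}\otimes\Pi w,\qquad
\|\Pi\nabla g_w^{(j+1)}\|=\sqrt{j+1}\,\|g_w^{(j+1)}\| .
\]
Since $|\Pi w|>\lambda/2$, for $j+1\le\lambda^2/16$ this implies
\[
\rho^j\|g_w^{(j)}\|\le\tfrac23\,\rho^{j+1}\|g_w^{(j+1)}\|+\tfrac2\lambda\|(\Pi e_w)^{(j)}\| .
\]
Every other $j$ is at least $\lambda^2/32$, so that $\rho^j\le e^{-\Lambda^2/64}\le1/k$.
Taking $\ell^2$ norms over $j$ gives
\[
\|Tg_w\|\le\tfrac23\|Tg_w\|+2k^{-1/4}\|e_w\|+k^{-1}\|g_w\| ,
\]
which yields the required bound. \qed

\subsection{Proof of Lemma \ref{lem:slow}}
Fix $y$ and let $f=F_\chi(y,\cdot)$.
Until the last step, norms are taken over $V$ only.
Choose coordinates so that $\ker\Pi$ is spanned by the first $d_0\le k^{3/4}$ basis vectors.

\paragraph{Discretizing the kernel}
Divide the box $[-B^2,B^2]^{d_0}$ into $(2B^4)^{d_0}$ cubes of side $B^{-2}$.
If the first $d_0$ coordinates of $V$ lie in the box, let $\bar f$ be the conditional mean of $f$ given their cube and $\Pi V$.
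Otherwise let $\bar f=0$.

Integration by parts gives $\E V_i^2|f|^2\le2\|f\|^2+4\|\partial_if\|^2$, which controls $f$ outside the box.
Along each side of a cube the normal density varies by a factor at most $e$.
So the conditional law on that side satisfies a Poincar\'e inequality with constant $eB^{-4}$, and by tensorization so does the conditional law on the cube.
Together,
\begin{equation}
\label{eq:cubes}
\|f-\bar f\|^2\le CB^{-4}\bigl(d_0\|f\|^2+\|\nabla f\|^2\bigr).
\end{equation}

\paragraph{One cube}
On a fixed cube, $\bar f$ is a polynomial $g$ in the standard normal vector $\Pi V$.
Put $\varphi_c=(|g_c|-k^{-1/2}|g|)_+$.
By \eqref{eq:johnson}, fewer than $2k$ of the $\varphi_c$ are nonzero at any point.
Applying \eqref{eq:johnson} to $\nabla g$ then gives, almost everywhere,
\[
\sum_c|\nabla\varphi_c|^2\le\sum_{c\colon\varphi_c>0}\bigl(2|\nabla g_c|^2+2k^{-1}|\nabla g|^2\bigr)\le8|\nabla g|^2 .
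\]
Put $c$ on the list of this cube if $\P(\varphi_c>0)\ge2^{-k/10}$.
There are at most $2k\,2^{k/10}$ such codewords.
For any other $c$, Jensen's inequality and the Gaussian logarithmic Sobolev inequality \cite{G75} give
\[
\frac{k\log2}{10}\,\E\varphi_c^2\ \le\ \E\Bigl[\varphi_c^2\log\frac{\varphi_c^2}{\E\varphi_c^2}\Bigr]\ \le\ 2\,\E|\nabla\varphi_c|^2 .
\]
With the maximum and the sum taken over these other codewords,
\begin{equation}
\label{eq:onecube}
\E\max_c|g_c|^2\le\frac2k\E|g|^2+2\sum_c\E\varphi_c^2\le\frac Ck\bigl(\E|g|^2+\E|\nabla g|^2\bigr).
\end{equation}

\paragraph{All cubes}
Let $\List_\chi(y)$ be the union of the lists of all cubes.
It is measurable in $y$, and its size is at most $(2B^4)^{d_0}\,2k\,2^{k/10}\le2^{k/8}$.
Average \eqref{eq:onecube} over the cubes, use Jensen's inequality and \eqref{eq:cubes}, and integrate over $y$.
This gives
\[
\Phi(\chi)\le\frac Ck\bigl(\|F_\chi\|^2+\|\Pi\nabla F_\chi\|^2+B^{-2}\|\nabla F_\chi\|^2\bigr).
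\]
We have $\nabla F_\chi=F_{w\otimes\chi}+R_\chi$.
By Lemma~\ref{lem:dec}(b), it follows that $\|\Pi\nabla F_\chi\|^2\le4k^{1/2}\mass(\chi)$ and $\|\nabla F_\chi\|^2\le4B^2\mass(\chi)$.
Hence $\Phi(\chi)\le Ck^{-1/2}\mass(\chi)\le k^{-1/4}\mass(\chi)$. \qed

\subsection{Proof of Lemma \ref{lem:grad}}
The bound on $\mass(\chi')$ holds because $|\Pi w|\le\lambda$.
For the main bound we use the rotation argument of Maurey and Pisier \cite{P86}.
Let $V_\varphi=(I-\Pi)V+\Pi(V\cos\varphi+V'\sin\varphi)$.
For every $\varphi$, the pair $(V_\varphi,\partial_\varphi V_\varphi)$ has the law of $(V,\Pi V')$.
Take $T$ and $\theta=\Lambda/\lambda$ from \eqref{eq:T}.
Since $[\,\cdot\,]_y$ is a seminorm, Jensen's inequality and integration over $\varphi\in[0,\theta]$ give
\[
\E[F_\chi-TF_\chi]_Y^2\le\E\bigl[F_\chi(Y,V)-F_\chi(Y,V_\theta)\bigr]_Y^2\le\theta^2\,\E\bigl[\nabla F_\chi(Y,V)\,\Pi V'\bigr]_Y^2 .
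\]
Given $(Y,V)$, the last vector is centered Gaussian.
Put $g=\lambda^{-1}\Pi\nabla F_\chi=F_{\chi'}+\lambda^{-1}\Pi R_\chi$.
By Lemma~\ref{lem:gauss}, the right-hand side is at most
\[
C\Lambda^2\bigl(\log k\ \E[g]_Y^2+k^{-1}\|g\|^2\bigr).
\]
By Lemma~\ref{lem:dec}(b) and $\lambda\ge k^{1/4}$,
\[
\E[g]_Y^2\le2\Phi(\chi')+2k^{-1/4}\mass(\chi),\qquad\|g\|^2\le4\mass(\chi).
\]
Finally, $\Phi(\chi)\le2\E[F_\chi-TF_\chi]_Y^2+2\|TF_\chi\|^2$.
The claim follows from Lemma~\ref{lem:dec}(c) and $C\Lambda^2\log k\le\Lambda^4$. \qed

\subsection{Proof of Lemma \ref{lem:spread}}
Start with $\Pi=I$, and consider the potential $\sum_{w\in A}\log(1+|\Pi w|^2)$, which lies in $[0,3\Lambda n]$.
Suppose the conclusion fails for some $\lambda$.
Then there is a complex unit vector $u=\Pi u$ with $\sum|u^*w|^2>\lambda^2nk^{-1/2}$, where the sum is over the $w\in A$ in that shell.

Add the real and imaginary parts of $u$ to $\ker\Pi$.
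Each $|\Pi w|^2$ decreases by at least $|u^*w|^2$.
So no term of the potential increases, and each term from the shell decreases by at least $|u^*w|^2/(1+\lambda^2)$.
The potential therefore drops by at least $nk^{-1/2}/2$.
The process stops after at most $6\Lambda\sqrt k$ steps, with $\dim\ker\Pi\le12\Lambda\sqrt k\le k^{3/4}$. \qed

\subsection{Proof of Lemma \ref{lem:blocks}}
\paragraph{A sparse majorant}
Row $w$ of $\Gamma$ has squared norm $(\Gamma^2)_{ww}\le nk^{-1/2}\Gamma_{ww}\le nk^{-1/2}$.
So it has at most $n'=nk^{-1/4}$ entries of modulus greater than $k^{-1/8}$.
The diagonal entry is one of them, so $n'\ge1$.
Let $\Gamma'$ be $\Gamma^{\circ r}$ with the entries in all other positions set to zero.
Then $\Gamma^{\circ r}-\Gamma'$ has operator norm at most $Bk^{-r/8}\le1$.
Hence $K=(\Gamma'+I)/2$ satisfies $2K\succeq\Gamma^{\circ r}\succeq0$.
It has diagonal at most $1$ and at most $n'$ nonzero entries per column.
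By Schur's theorem, $\Gamma^{\circ r\ell}\preceq2^\ell K^{\circ\ell}$.

\paragraph{Removing the large eigenvalues}
Let $\beta_i=B^{1-i/\ell}$.
We define PSD matrices $L_i\preceq\beta_iI$ with diagonal at most $1$, starting from the all-ones matrix $L_0=K^{\circ0}$.
Given $L_{i-1}$, put $H_i=K\circ L_{i-1}$.
This matrix is PSD, has diagonal at most $1$, and has at most $n'$ nonzero entries per column.
Moreover $H_i\preceq K\circ(\beta_{i-1}I)\preceq\beta_{i-1}I$.
Let $L_i$ be the part of the spectral decomposition of $H_i$ with eigenvalues at most $\beta_i$.
Then
\[
0\preceq L_i\preceq H_i\preceq\beta_i^{-1}H_i^2+L_i,\qquad
(\beta_i^{-1}H_i^2)_{ww}\le\beta_{i-1}/\beta_i=B^{1/\ell}.
\]
By induction and $L_\ell\preceq I$,
\[
K^{\circ\ell}\preceq\sum_{i=1}^\ell\beta_i^{-1}K^{\circ(\ell-i)}\circ H_i^2+I .
\]
The right-hand side has diagonal at most $\ell B^{1/\ell}+1$.

The matrix $H_i^2$ is the sum of $xx^*$ over the columns $x$ of $H_i$.
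Each $K^{\circ(\ell-i)}\circ xx^*$ is PSD and is supported on a principal block of order at most $n'$.
The identity is a sum of blocks of order one.
This gives at most $(\ell+1)B$ matrices, and multiplying them by $2^\ell$ proves the lemma. \qed

\end{document}
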